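# Estimating the Slopes in Clusterwise Linear Regression without a Model for the Assignment or the Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Observations are generated by finitely many linear regressions. The covariate and the hidden cluster of each observation may be chosen by any rule that does not anticipate the errors, and every cluster has its own unknown error distribution. Suppose that the number of clusters is known, the slopes are distinct with a known bound, and the covariates of each cluster satisfy a polynomial non-collinearity condition. If all cluster sizes $n_j$ exceed a multiple of $\sqrt n$, a minimum distance estimator recovers the $j$th slope with error of order $\sqrt n/n_j$, uniformly over assignment rules. The rate and the threshold $\sqrt n$ are minimax optimal, even for fixed partitions and known Gaussian errors. Further results treat an unknown but bounded number of clusters, parallel clusters (at a slower rate), and switching autoregressions with continuous innovation distributions. At the cost of a logarithmic factor, the design condition can be replaced by one that concerns only hyperplanes.

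**Keywords:** Fixed partition model; Assignment dependence; Switching regression; Partial identifiability; Minimax rate; Exponential sums

## 1. Introduction

The subject of this paper is the estimation of several linear regressions when it is unknown which observation follows which regression. Hennig (2000) distinguished three Gaussian models for such data: a mixture with fixed covariates (Model 1), a mixture with a separate covariate distribution for each cluster (Model 2), and a fixed partition model (Model 3). He argued that the last two are needed because cluster membership usually depends on the covariates. He gave identifiability conditions and left their consistent estimation open. In Model 3 every observation brings a new parameter, and maximum likelihood is inconsistent (Oberhofer 1980).

Here the question is treated in a much larger model.

**Model 4 (free assignment).** Let $(\mathcal F_i)_{i\ge0}$ be a filtration. The covariate $x_i\in\mathbb R^p$ and the label $\gamma(i)\in\{1,\dots,s\}$ are $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and
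$$Y_i=x_i'\beta_{\gamma(i)}+U_i,\qquad \mathcal L(U_i\mid\mathcal F_{i-1})=F_{\gamma(i)}. \tag{1}$$
Only $(x_i,Y_i)$, $i\le n$, are observed. The distributions $F_1,\dots,F_s$ are arbitrary and absorb the intercepts. The parameters of interest are the slopes $\beta_j$.

**Example 1.1.** Model 4 contains:

1. Models 1–3, and mixtures with any measurable dependence of the proportions on $x$;
2. change point models with any number of changes between $s$ regimes;
3. Markov switching (Hamilton 1989) and threshold autoregressions (Chan 1993);
4. systems switched by a controller or an opponent who sees the whole past.

It excludes rules that select the cluster by looking at the current error.

No moments, densities or symmetry are assumed, and the assignment need not have any limit behaviour. Nevertheless, if the slopes are distinct and bounded, the covariates are sufficiently spread, and all cluster sizes $n_j$ exceed a multiple of $\sqrt n$, then $\beta_j$ can be estimated at the rate $\sqrt n/n_j$. This is optimal. For clusters of size proportional to $n$ it is the parametric rate.

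I use the following notation. The bounds $S\ge s$ and $B\ge\max(1,|\beta_1|,\dots,|\beta_s|)$ are known, and
$$N:=(2S)!,\qquad \kappa:=2N^2 .$$
The characteristic function of $F_j$ is $\varphi_j$. The number $\tau\in(0,1]$ satisfies $|\varphi_j(t)|\ge1/2$ for $|t|\le\tau$ and all $j$. The number $\Delta\in(0,1]$ is a lower bound for the distances between unequal slopes. Such $\tau$ and $\Delta$ always exist. Clusters with equal slopes are called parallel. Positive constants $c,C$ may change from line to line. They never depend on $n$, the covariates or the assignment.

The earlier estimation results known to me restrict the assignment or the errors. Hunter and Young (2012) and Ma, Wang, Xu, and Yao (2018) allow unknown errors with constant proportions. Huang and Yao (2012) allow smoothly varying proportions with Gaussian errors. The closest statistical work is that of Kitamura and Laage (2018). They show that non-parallel regression functions can identify a mixture with unknown errors, also with covariate-dependent weights, and give a nonparametric estimator for cross-sectional mixture data. That source of identification, and its analysis through matrices of exponentials, appear in their paper. What is needed here is a quantitative version that holds for every partition, including those with very small clusters.

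Arbitrary switching is familiar in system identification. Vidal, Soatto, Ma, and Sastry (2003) eliminate the labels from noise-free data by a polynomial that vanishes on all regimes. Hojjatinia, Lagoa, and Dabbene (2020) extend this to noise from a parametric family. The determinant used below plays the role of that polynomial when the noise is unknown.

The criterion of fit is of the integrated conditional moment type (Bierens 1982), and transforms were already fitted to switching regressions by Quandt and Ramsey (1978). Choosing the simplest adequate fit follows Donoho (1988).

Section 2 contains the basic inequality, Section 3 the estimators and lower bounds, and Section 4 the hyperplane condition. The Appendix contains the proofs.

## 2. Fixed Partition Model, Unknown Error Distributions

In this section the covariates and labels are arbitrary and fixed. For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients. Fix $\lambda>0$.

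**Definition 2.1.** *An index set $I$ is $\lambda$-spread if*
$$\sum_{i\in I}e^{-|x_i|^2/2}\,|P(x_i)|^2\ \ge\ \lambda\,|I|\,|P|^2$$
*for all polynomials $P$ of degree less than $N$. The effective size $n(\beta)$ of a slope $\beta$ is the largest size of a $\lambda$-spread subset of $\{i\le n:\beta_{\gamma(i)}=\beta\}$. Put $n_j:=n(\beta_j)$.*

This is a smallest eigenvalue condition on a moment matrix. Suppose, for example, that the covariates of a cluster are i.i.d. and not concentrated on the zeros of a nonzero polynomial of degree less than $N$. Then, for some $\lambda>0$, the whole cluster is eventually $\lambda$-spread by the law of large numbers. An absolutely continuous part suffices, as do $N$ support points if $p=1$.

Let $\mathbb T:=\{1/2,1/4,1/8,\dots\}$. A *fit* $\theta$ consists of a number $\hat s\le S$, slopes $b_1,\dots,b_{\hat s}$ of norm at most $B$, functions $z_l:\mathbb T\to\{z\in\mathbb C:|z|\le1\}$, and labels $\hat\gamma(i)\in\{1,\dots,\hat s\}$. It predicts $e^{\mathrm itY_i}$ by
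$$\mu_i^\theta(t):=z_{\hat\gamma(i)}(t)\exp(\mathrm it\,x_i'b_{\hat\gamma(i)}).$$
The true slopes and labels, with $z_j=\varphi_j$, form a fit $\theta_0$. For bounded arrays $e=(e_i(t))$ define a seminorm by
$$\|e\|_x^2:=\sum_{t\in\mathbb T}t\sum_{i,i'\le n}e^{-|x_i-x_{i'}|^2/2}\,e_i(t)\overline{e_{i'}(t)}, \tag{2}$$
and put $\rho(\theta):=\|\mu^{\theta_0}-\mu^\theta\|_x$.

**Theorem 2.2.** *Let $\beta$ be a true slope, $\theta$ any fit, and $\delta:=\min_l|b_l-\beta|$.*

*(a) It holds that $n(\beta)\,\delta^\kappa\le C\rho(\theta)$.*

*(b) If only one true cluster has slope $\beta$, and $|b_l-\beta|<\Delta/2$ for at most one index $l$, then $n(\beta)\,\delta\le C\rho(\theta)$.*

*The constant depends only on $p,S,B,\Delta,\lambda$ and the error distributions of the clusters with slope $\beta$. If there is only one such cluster, its error distribution enters only through $\tau$.*

The idea is as follows. At a few frequencies $t$, each true or fitted cluster gives a vector of predictions that depends on $x$. Cofactors provide a linear form that annihilates all these vectors except those of the true clusters with slope $\beta$. On the latter its value is a determinant $D(x)$. After multiplication by $\overline{D(x)}$, every observation contributes either zero or $|D(x_i)|^2$, so no partition can produce cancellation. The difficulty is to bound $D$ from below relative to its cofactors, although the $z_l$ are arbitrary and the annihilated vectors may be nearly dependent. This is done in Lemma A.2.

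## 3. Free Assignment Model

Define the observable criterion
$$Q(\theta):=\big\|\big(e^{\mathrm itY_i}-\mu_i^\theta(t)\big)_{i,t}\big\|_x .$$
The estimators below can be chosen measurably from a countable dense set of fits. They do not use $\Delta$, $\tau$ or $\lambda$. The first theorem also allows outliers.

**Theorem 3.1.** *In Model 4, let $S=s$ and let the slopes be pairwise distinct. Let up to $m$ pairs $(x_i,Y_i)$ be replaced arbitrarily after sampling, the $n_j$ referring to the original data. Let $\hat\theta$ minimize $Q$ up to an additive error of $1$. For $\alpha\in(0,1)$ put $r_n:=\sqrt{n\log(2/\alpha)}+m$. There is $C=C(p,s,B,\Delta,\tau,\lambda)$ such that the following holds with probability at least $1-\alpha$. If $\min_jn_j\ge Cr_n$, then, after renumbering,*
$$|\hat b_j-\beta_j|\le C\,\frac{r_n}{n_j},\qquad j=1,\dots,s. \tag{3}$$

Now suppose that only the upper bound $S$ is known, and that there are no outliers. Consider the fits with $Q<3\sqrt{n\log n}$. Keep those with the fewest distinct slopes, and of these keep those with the fewest clusters. Let $\tilde\theta$ minimize $Q$ among the remaining fits, up to an error of $1$. If there are none, $\tilde\theta$ is arbitrary.

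**Theorem 3.2.** *In Model 4, with parallel clusters allowed, the following holds with probability at least $1-2/n$. If $\min_jn_j\ge C\sqrt{n\log n}$, then the distinct slopes of $\tilde\theta$ correspond one-to-one to the distinct true slopes, and the error for $\beta_j$ is at most*
$$C\big(\sqrt{n\log n}/n_j\big)^{1/\kappa}.$$
*If moreover the true slopes are pairwise distinct, then $\tilde\theta$ has exactly $s$ clusters and satisfies (3) with $m=0$, outside a further event of probability $\alpha$. The constants depend on the same quantities as in Theorem 2.2.*

With known labels and Gaussian errors the rate would be $n_j^{-1/2}$. The next theorem shows that the loss for small clusters is unavoidable, already in Model 3. Its proof is the usual two-point argument for a rare mixture component.

**Theorem 3.3.** *Let all errors be standard Gaussian. Let the covariates be fixed points of the unit ball such that $\{1,\dots,n\}$ is $4\lambda$-spread. Fix distinct slopes $\beta_1^0,\dots,\beta_s^0$ of norm less than $B$, and sizes $\bar n_l\ge C$ with sum $n$. Let $\Gamma$ be the set of fixed partitions whose $l$th cluster is $\lambda$-spread and has size in $[\bar n_l/2,2\bar n_l]$, for all $l$. Fix $j$, let $\beta_l=\beta_l^0$ be known for $l\ne j$, and put $\delta:=c\min(1,\sqrt n/\bar n_j)$. Then every estimator $b$ satisfies*
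$$\sup_{\gamma\in\Gamma}\ \sup_{|\beta_j-\beta_j^0|\le\delta}\Pr\big(|b-\beta_j|\ge\delta/2\big)\ge\tfrac14 .$$
*Here $c,C$ depend only on $p,S,B,\lambda$ and the $\beta^0_l$.*

In particular, the slope of a cluster of size $O(\sqrt n)$ has no uniformly consistent estimator. The exclusion of parallel clusters from (3) is also necessary.

**Example 3.4.** Let $p=1$ and $|x_i|\le1$. Compare one cluster with slope $\delta\le 1$ and errors $\mathcal N_{0,1}$ to two clusters with slope $0$ and errors $\mathcal N_{\pm\delta,1}$, chosen independently with probabilities $(1\pm x_i)/2$. The densities of $Y_i$ relative to $\mathcal N_{0,1}$ are
$$e^{\delta x_iy-\delta^2x_i^2/2}\qquad\text{and}\qquad e^{-\delta^2/2}(\cosh\delta y+x_i\sinh\delta y).$$
Both equal $1+\delta x_iy+O(\delta^2(1+y^2)e^{|y|})$, so the $\chi^2$-divergence is $O(\delta^4)$. Hence no uniform rate better than $n^{-1/4}$ is possible once parallel clusters are admitted.

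In an autoregression, the errors themselves spread the covariates, whatever the switching rule does.

**Corollary 3.5.** *In Model 4 let $x_i=(Y_{i-1},\dots,Y_{i-p})'$, let the slopes be pairwise distinct, and let the $F_j$ have no atoms. Suppose that for some $R,\pi>0$ and all $j$, almost surely*
$$\liminf_n n^{-1}\,\big|\{i\le n:\gamma(i)=j,\ |x_i|\le R\}\big|>\pi .$$
*Then $\tilde\theta$ has $s$ clusters with probability tending to one, and its slopes have errors $O_P(n^{-1/2})$.*

The frequency condition holds for every stationary ergodic process in which all regimes occur, but stationarity is not required. Thus one estimator serves for threshold, Markov switching and change point autoregressions, without knowing which of them generated the data.

## 4. Free Assignment Model, Hyperplane Condition

Definition 2.1 excludes algebraically related covariates, as in polynomial regression. Hennig's conditions only require that the covariates of a cluster cannot be covered by few hyperplanes, and his Example 4.2 shows that some such requirement is necessary. A quantitative condition of this kind suffices in Model 4.

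Fix $0<w\le1\le R$. A *slab* is a set $\{x:|e'x-a|<w\}$ with $|e|=1$. Put $h:=(4s^2)^{2s}+2s$. Let $n_j^*$ be the minimum, over all unions $V$ of $h$ slabs, of
$$\big|\{i\le n:\gamma(i)=j,\ |x_i|\le R,\ x_i\notin V\}\big| .$$

**Theorem 4.1.** *In Model 4, let $S=s$, $n\ge2$, and let the slopes be pairwise distinct. There are an estimator that uses $s,B,\tau,R$, and a constant $C=C(p,s,B,\Delta,\tau,R,w)$, such that the following holds with probability at least $1-1/n$. If $\min_jn_j^*\ge C\sqrt{n\log n}$, then, after renumbering,*
$$|\hat b_j-\beta_j|\le C\sqrt{n\log n}\,/\,n_j^*,\qquad j=1,\dots,s.$$

Consider Model 2 with arbitrary errors and distinct slopes, under the covariate condition of Hennig's Theorem 3.2: no hyperplane has positive probability. Choose a ball that has positive probability in every cluster. By compactness, the largest probability of a slab within this ball tends to zero with $w$. Slabs form a Glivenko–Cantelli class, so for small $w$ we have $n_j^*\ge cn$ eventually. The slopes are therefore estimable at the rate $\sqrt{\log n/n}$.

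## 5. Conclusion

For distinct, bounded slopes and spread covariates, the minimax rate $\sqrt n/n_j$ of the Gaussian fixed partition model remains attainable with unknown error distributions and any non-anticipating assignment. Models for the assignment or the errors are therefore not needed for root-$n$ consistency when the clusters have sizes proportional to $n$.

The results concern the slopes only, in the spirit of partial identifiability. The numbers $N$, $h$ and $\kappa$ are large and presumably far from optimal, and no practical algorithm is claimed. I do not know the exact rate for parallel clusters, nor whether the logarithm in Theorem 4.1 is necessary.

## Appendix

For $0<\omega\le1$, let $\mathcal E(N,\omega)$ be the set of functions $f(\xi)=\sum_{k=1}^Nc_ke^{\mathrm iu_k'\xi}$ on $\mathbb R^d$ with $c_k\in\mathbb C$ and real *exponents* $u_k$ of norm at most $\omega$. Put $\|f\|:=\max_{|\xi|\le1}|f(\xi)|$. The first lemma collects facts of the type of Turán's lemma (cf. Nazarov 1994). In it, $N$ may be any positive integer.

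**Lemma A.1.** *For $f,g\in\mathcal E(N,\omega)$, with constants depending only on $N$ and $d$:*

1. *$|\partial^\nu f(0)|\le C^{|\nu|+1}\|f\|$ for every multi-index $\nu$.*
2. *The Taylor polynomial $P$ of $f$ of degree $N-1$ satisfies $|f(\xi)-P(\xi)|\le C\omega e^{C|\xi|}\|f\|$.*
3. *$\|fg\|\ge c\|f\|\,\|g\|$.*
4. *Split the terms of $f$ into two sums $f_1,f_2$. If all exponents of $f_1$ have distance at least $\eta\in(0,1]$ from all exponents of $f_2$, then $\|f_1\|\le C\eta^{-2N^2}\|f\|$.*

**Proof.** For a unit vector $e$, the function $y(r)=f(re)$ solves $\prod_k(d/dr-\mathrm iu_k'e)y=0$. This is an equation $y^{(N)}=\sum_{l<N}a_ly^{(l)}$ with $\sum|a_l|\le2^N\omega$. The maximum of a solution on $[-1,1]$ depends continuously on the coefficients and initial values, and is positive for nonzero initial values. Compactness gives $\max_{l<N}|y^{(l)}(0)|\le C\|f\|$.

By recursion, $|y^{(l)}(0)|\le C^{l+1}\|f\|$ for all $l$, with an extra factor $\omega$ if $l\ge N$. Summing the Taylor series gives 2. Polarization, which costs a factor of at most $l^l/l!\le e^l$, gives 1.

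By 1, the functions with $\|f\|=1$ form a normal family of entire functions, and all limits have norm $1$. A product of two such limits cannot vanish on the real unit ball. This gives 3.

By 1, each partial derivative is bounded on $\mathcal E(N,\omega)$ with respect to $\|\cdot\|$. So is $L:=\prod_u\sum_{k\le d}(-\mathrm i\partial_k-u^{(k)})^2$, where $u$ runs through the exponents of $f_1$. This operator annihilates $f_1$. For an exponent $v$ of $f_2$, it multiplies $e^{\mathrm iv'\xi}$ by $\ell(v)=\prod_u|v-u|^2\ge\eta^{2N}$. Hence $f_1=\prod_v(1-L/\ell(v))f$, which gives 4. ∎

From now on $N=(2S)!$ again.

**Lemma A.2.** *Consider a matrix function of $\xi\in\mathbb R^d$ with finitely many rows $a$ and at most $2S$ columns, whose entries belong to $\mathcal E(1,\omega/(2S))$. It has $r\ge1$ "target" columns. Their entries are constants of modulus at most $1$, and there are $2S$ disjoint blocks of $r$ rows on which their determinant has modulus at least $c_0$. It also has "far" columns with entries $z_{al}e^{\mathrm iu_{al}'\xi}$, where the $z_{al}\in\mathbb C$ are arbitrary. Assume that, for some $\eta\in(0,1]$,*
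$$\Big|\sum_{a\in K}u_{a\sigma(a)}-\sum_{a\in K'}u_{a\sigma'(a)}\Big|\ge\eta \tag{4}$$
*for all row sets $K\ne K'$ and all maps $\sigma,\sigma'$ from them to the far columns.*

*(a) If there are no other columns, there are $H_a,D\in\mathcal E(N,\omega)$, $D\not\equiv0$, such that the product of the row vector $(H_a)$ with each target column is $D$, its product with every other column is $0$, and*
$$\max_a\|H_a\|\le C\eta^{-\kappa}\|D\| .$$

*(b) Let $r=1$, and let there be one further "near" column $z_ae^{\mathrm iv_a'\xi}$, where $|v_a|\le\eta/4$ and $|v_a-v_{a'}|\ge\delta'>0$ for $a\ne a'$. Then the same holds with the bound $C\eta^{-\kappa}\|D\|/\delta'$.*

*The constants depend only on $S,d,c_0$.*

**Proof.** Select a maximal set of far columns having a full-size minor that is not identically zero. Let $k$ be their number, and let $\Omega_K$, $|K|=k$, be their minors, with $\Omega_\emptyset=1$. On a dense set of $\xi$ they span all far columns. Hence a continuous row vector that annihilates them annihilates all far columns.

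(a) Let $K_0$ maximize $\|\Omega_K\|$. Since $k<2S$, some block $K_1$ is disjoint from $K_0$. Take the square matrix formed by the target and selected columns on the rows $K_0\cup K_1$. Let $D$ be its determinant. Let $H_a$ be the sum of the cofactors of the target entries in row $a$, and $H_a=0$ for the remaining rows. The required products follow from the cofactor identities. Each cofactor contains all selected columns, so Laplace expansion gives $\|H_a\|\le C\|\Omega_{K_0}\|$.

Also $D=\sum_K\pm\Omega_KV_K$, where $V_K$ is the complementary minor. By (4), the exponents of the term $K_0$ have distance at least $\eta$ from those of the other terms. Lemma A.1.4 gives $c_0\|\Omega_{K_0}\|\le C\eta^{-\kappa}\|D\|$.

(b) Let $M$ be the maximum of $\|\Omega_K\|\,|z_a|$ over $a\notin K$, attained at $(K_0,a_1)$. If $M=0$, all minors of size $k+1$ of the selected and near columns vanish. The vector from (a) then annihilates the near column too, and the claim follows because $\delta'\le1$.

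Let $M>0$, and denote the target column by $(q_a)$. Since $k+1<2S$, there is a row $a_0\notin K_0\cup\{a_1\}$ with $|q_{a_0}|\ge c_0$. Define $D$ and $H_a$ as before, from the target, near and selected columns on the rows $K_0\cup\{a_0,a_1\}$. Expansion along the near column gives $\|H_a\|\le CM$.

In $D=\sum_K\pm\Omega_KV_K$, the exponents of the term $K_0$ are now at distance at least $\eta/2$ from the others, and
$$V_{K_0}(\xi)=\pm e^{\mathrm iv_{a_0}'\xi}\big(q_{a_0}z_{a_1}e^{\mathrm iv'\xi}-q_{a_1}z_{a_0}\big),\qquad v:=v_{a_1}-v_{a_0}.$$
Comparing the bracket at $\xi=\pm v/|v|$ gives $\|V_{K_0}\|\ge c_0|z_{a_1}|\sin|v|\ge c_0|z_{a_1}|\delta'/2$. By parts 3 and 4 of Lemma A.1,
$$c\,\delta'M\le\|\Omega_{K_0}V_{K_0}\|\le C\eta^{-\kappa}\|D\|.\qquad∎$$

**Proof of Theorem 2.2.** We may assume $\delta>0$. Let $J$ be the set of true clusters with slope $\beta$.

*a) Preparation.* Put $\psi_\nu(x):=e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$. Since $\sum_\nu\psi_\nu(x)\psi_\nu(\tilde x)=e^{-|x-\tilde x|^2/2}$,
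$$\|e\|_x^2=\sum_{t,\nu}t\,\Big|\sum_i\psi_\nu(x_i)e_i(t)\Big|^2. \tag{5}$$
For $G\in\mathcal E(N^2,1)$, Lemma A.1.1 gives $\sum_\nu|\partial^\nu G(0)|^2/\nu!\le C\|G\|^2$. The Cauchy–Schwarz inequality then yields
$$\Big|\sum_ie^{-|x_i|^2/2}G(x_i)e_i(t)\Big|\le Ct^{-1/2}\|G\|\,\|e\|_x . \tag{6}$$

Let $D\in\mathcal E(N,\omega)$ have Taylor polynomial $P$. For small $\omega$, Lemma A.1.2 gives $|P|\ge c\|D\|$ and $e^{-|x|^2/2}|D(x)-P(x)|^2\le C\omega^2\|D\|^2$ for all $x$. Sum $|D|^2\ge|P(\cdot)|^2/2-|D-P|^2$, with the weights $e^{-|x_i|^2/2}$, over a largest spread subset. This shows that for a suitable $\omega=\omega(p,S,\lambda)\le1/3$,
$$\sum_{i:\gamma(i)\in J}e^{-|x_i|^2/2}|D(x_i)|^2\ge c\,n(\beta)\|D\|^2 . \tag{7}$$

*b) The target columns.* The dimension of the span of the $\varphi_j$, $j\in J$, restricted to $\mathbb T\cap(0,t_0]$, stabilizes at some $r\ge1$ as $t_0\downarrow0$. Fix the largest $t_0\in\mathbb T$ with $t_0\le\min(\tau,\omega/(4SB))$ at which the dimension is $r$. Select a basis, say $\varphi_1,\dots,\varphi_r$, from these functions. Every $\varphi_j$, $j\in J$, is a linear combination of the basis on this set. Letting $t\to0$ shows that the coefficients sum to $1$.

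The rows $(\varphi_1(t),\dots,\varphi_r(t))$ span $\mathbb C^r$ on every tail of $\mathbb T$. Hence $\mathbb T\cap(0,t_0]$ splits into consecutive finite segments, each of which spans $\mathbb C^r$. Let $T^*$ be the union of the first $2Sr(20S^4+1)$ segments, and $t_*:=\min T^*$. Let $c_0$ be the smallest modulus of a nonzero $r\times r$ minor on $T^*$.

None of these choices depends on the fit. If $|J|=1$, the segments can be single points and $c_0\ge1/2$, so that the error distribution enters only through $\tau$.

*c) The far columns.* Consider at most $2S-1$ true or fitted clusters with slopes $\beta+u_l$, where $|u_l|\ge\epsilon$ and $\epsilon\in(0,1]$. Their columns have entries $z_l(t)e^{\mathrm itu_l'x}$, where $z_l$ is the characteristic function in the case of a true cluster. Let $\mathcal V$ be the set of differences of elements of $\{0\}\cup\{u_l\}_l$. Its nonzero elements have at most $2S^2$ different norms.

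Call $t\ne t'$ *resonant* if $t|v|/(t'|v'|)\in[1/4,4]$ for some nonzero $v,v'\in\mathcal V$. Each $t$ is resonant with at most $20S^4$ elements of $\mathbb T$.

Build $2S$ blocks of $r$ frequencies, one frequency at a time. At each step take a segment of $T^*$ that contains no earlier choice and nothing resonant with one. There are enough segments for this. From it take a frequency whose target row lies outside the span of the rows already in the current block. The union $T$ of the blocks has no resonant pair, and each block has a target determinant of modulus at least $c_0$.

For any $v_t\in\mathcal V$, $t\in T$, the nonzero numbers $t|v_t|$, arranged in order, differ successively by factors greater than $4$. Therefore $|\sum_ttv_t|\ge\frac23\max_tt|v_t|$. The difference in (4) is such a sum, with $|v_t|\ge\epsilon$ for $t\in K\triangle K'$. Thus (4) holds with $\eta=t_*\epsilon/2$.

*d) Proof of (a).* Take as far all fitted clusters and all true clusters outside $J$, with $\epsilon=\min(\delta,\Delta)\ge\delta\Delta/(2B)$. Let $H_t$ and $D$ be given by Lemma A.2(a), and put
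$$G_t(x):=\overline{D(x)}\,H_t(x)\,e^{-\mathrm it\beta'x}\in\mathcal E(N^2,1).$$
Since the coefficients in b) sum to $1$, for every $i$,
$$\sum_{t\in T}G_t(x_i)\big(\mu_i^{\theta_0}(t)-\mu_i^\theta(t)\big)=|D(x_i)|^2\,1(\gamma(i)\in J).$$
Multiply by $e^{-|x_i|^2/2}$ and sum over $i$. By (6) and (7),
$$n(\beta)\|D\|\le C\rho(\theta)\max_t\|H_t\| . \tag{8}$$
The bound of Lemma A.2(a) now gives the claim.

*e) Proof of (b).* Put $\eta=t_*\Delta/4$. If $\delta>\eta/4$, the claim follows from (a). Otherwise exactly one fitted cluster has a slope $\beta+u_0$ with $|u_0|=\delta<\Delta/2$. Take it as the near column. Take all other clusters outside $J$ as far, with $\epsilon=\Delta/2$. The exponents $v_t=tu_0$ satisfy $|v_t|\le\eta/4$ and $|v_t-v_{t'}|\ge t_*\delta$ for $t\ne t'$. Lemma A.2(b) gives $\max_t\|H_t\|\le C\|D\|/\delta$. Inequality (8) holds as before and yields the claim. ∎

**Proof of Theorem 3.1.** Let $Q^0$ be the criterion for the original data. By (5), $Q^0(\theta_0)$ is the norm of the sum over $i$ of the $\ell^2$-valued variables
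$$\Big(\sqrt t\,\psi_\nu(x_i)\big(e^{\mathrm itY_i}-\mu_i^{\theta_0}(t)\big)\Big)_{t,\nu}.$$
By (1) these are martingale differences, and their norms are at most $2$. A Hilbert space martingale with $M_0=0$ and increments bounded by $b$ satisfies $\Pr(|M_n|\ge y)\le2e^{-y^2/(2nb^2)}$ (Pinelis 1994, Theorem 3.5). Hence
$$\Pr\big(Q^0(\theta_0)\ge y\big)\le2e^{-y^2/(8n)} . \tag{9}$$
For every fit, $|Q-Q^0|\le4m$. Thus, with probability at least $1-\alpha$,
$$\rho(\hat\theta)\le Q^0(\theta_0)+Q^0(\hat\theta)\le2Q^0(\theta_0)+8m+1\le Cr_n .$$
If all $n_j/r_n$ are large enough, Theorem 2.2(a) puts a fitted slope into each of the $s$ disjoint open balls of radius $\Delta/2$ around the true slopes. There are at most $s$ fitted clusters, so each ball contains exactly one. Theorem 2.2(b) gives (3). ∎

**Proof of Theorem 3.2.** By (9), $Q(\theta_0)<3\sqrt{n\log n}$ with probability at least $1-2/n$. On this event $\rho(\tilde\theta)\le6\sqrt{n\log n}$, and $\tilde\theta$ has no more distinct slopes than $\theta_0$. Theorem 2.2(a) puts a fitted slope at distance less than $\Delta/2$ from each true slope. This gives the bijection and the error bound.

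If the true slopes are distinct, then $\tilde\theta$ has $s$ distinct slopes and, by minimality, $s$ clusters. So $\theta_0$ takes part in the last minimization, and $Q(\tilde\theta)\le Q(\theta_0)+1$. Conclude as in the previous proof. ∎

**Proof of Theorem 3.3.** Draw the labels independently with probabilities $\bar n_l/n$. The moment matrix of cluster $l$ in Definition 2.1 has an expectation with smallest eigenvalue at least $4\lambda\bar n_l$. Its entries and the cluster size have variances at most $C\bar n_l$. By Chebyshev's inequality, $\Pr(\gamma\notin\Gamma)\le1/8$ if all $\bar n_l$ exceed a constant.

Compare $\beta_j=\beta_j^0$ with $\beta_j=\beta_j^0+\delta e$, $|e|=1$. The two mixture densities of $Y_i$ differ by $\bar n_j/n$ times the difference of two Gaussian densities whose means are at most $\delta$ apart. Each mixture density is at least $1/s$ times a Gaussian density of variance $1$, and all means are bounded. So the $\chi^2$-divergence is at most $C(\bar n_j\delta/n)^2$ for one observation, and at most $\exp(C\bar n_j^2\delta^2/n)-1$ for the sample.

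For small $c$ the total variation distance is thus at most $1/4$. Under one of the two values, $|b-\beta_j|\ge\delta/2$ therefore has probability at least $3/8$. Conditionally on some $\gamma\in\Gamma$ it has probability at least $1/4$. ∎

**Proof of Corollary 3.5.** For each nonzero polynomial $P$, the probability $\Pr(|P(x_i)|\le\epsilon\mid\mathcal F_{i-p-1})$ has a nonrandom bound, independent of $i>p$, that tends to zero with $\epsilon$. This follows by induction on the number of variables. Let $P$ have degree $k\ge1$ in its most recent variable, with leading coefficient $P_1$. If $|P|\le\epsilon$ at $x_i$, then either $|P_1|\le\sqrt\epsilon$ there, or that variable lies within $\epsilon^{1/(2k)}$ of one of $k$ roots determined by the past. The first event is covered by induction. The second is covered by (1) and the uniform continuity of the $F_j$.

By the martingale law of large numbers, applied to each residue class modulo $p$, the same bound holds almost surely for the upper limit of the frequency of $|P(x_i)|\le\epsilon$.

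For each $P$ of degree less than $N$ with coefficient norm $1$, choose $\epsilon_P$ so that the bound at $2\epsilon_P$ is below $\pi/4$. Finitely many neighbourhoods $\{\tilde P:\max_{|x|\le R}|\tilde P(x)-P(x)|<\epsilon_P\}$ cover all these polynomials. Let $\epsilon$ be the smallest of the corresponding $\epsilon_P$. Eventually, for all such $P$ at once, at most $\pi n/2$ indices $i\le n$ satisfy both $|x_i|\le R$ and $|P(x_i)|\le\epsilon$.

The set $\{i\le n:\gamma(i)=j,|x_i|\le R\}$ is then $\lambda$-spread with $\lambda=e^{-R^2/2}\epsilon^2/2$. So $n_j\ge\pi n$ eventually, and Theorem 3.2 applies. ∎

**Proof of Theorem 4.1.** Lemma A.2 is now used with covariate points as rows and the frequency as variable.

*a) The estimator.* By Lemma A.1.2 and Lagrange interpolation, there is $\omega>0$ such that
$$\|f\|\le C\max_{1\le k\le N}|f(k/N)|\qquad\text{for } f\in\mathcal E(N,\omega),\ d=1. \tag{10}$$
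Put $\tau_0:=\min(\tau,\omega/(4sBR))$ and $T:=\{\tau_0k/N:1\le k\le N\}$. Let $\Theta$ be a $1/n$-net, of size at most $n^C$, of the parameters $\theta=(b_l,z_l(t))_{l\le s,\,t\in T}$ with $|b_l|\le B$ and $|z_l(t)|\le1$. Each $\theta$ defines $s$ vectors $A_l^\theta(x)=(z_l(t)e^{\mathrm itb_l'x})_{t\in T}$.

For $\theta,\theta'\in\Theta$, project $A_j^\theta(x)$ onto the orthogonal complement of the other $2s-1$ vectors of $\theta$ and $\theta'$. Let $d_j(x)$ be the length of the projection, and $e_j(x)$ its unit direction. Put $e_j(x)=0$ if $d_j(x)=0$ or $|x|>R$. Define
$$W(\theta,\theta',j):=\sum_i\big\langle(e^{\mathrm itY_i})_{t\in T},\,e_j(x_i)\big\rangle ,$$
and let $\hat\theta$ minimize $\max_{\theta,j}|W(\theta,\theta',j)|$ over $\theta'\in\Theta$.

By the martingale inequality and a union bound, with probability at least $1-1/n$ all these sums lie within $C\sqrt{n\log n}$ of the sums of the conditional means of their terms. Let $\theta^*\in\Theta$ be nearest to the true parameter. For $\theta'=\theta^*$ the conditional means sum to $O(1)$, so the minimum is at most $C\sqrt{n\log n}$. For the pair $(\theta^*,\hat\theta)$ they sum, up to $O(1)$, to the left side of the following inequality, which therefore holds:
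$$\sum_{i:\gamma(i)=j,\ |x_i|\le R}d_j(x_i)\le C\sqrt{n\log n}. \tag{11}$$
By enlarging the constant in the theorem we may assume $n$ so large that the slopes of $\theta^*$ are $\Delta/2$ apart and $|z_j^*(t)|\ge1/4$.

*b) A bound outside $h$ slabs.* Write the other $2s-1$ slopes of $\theta^*$ and $\hat\theta$ as $b_j^*+u_l$, and fix $\epsilon\in(0,1]$. There are $c,\delta_0>0$, depending also on $\epsilon$, such that for $|x|\le R$ outside some $h$ slabs:

(i) $d_j(x)\ge c$, if all $|u_l|\ge\epsilon$;

(ii) $d_j(x)\ge c\delta$, if one offset $u_0$ has norm $\delta\le\delta_0$ and all others have norm at least $\epsilon$.

We may assume $\delta>0$ in (ii). Form $\mathcal V$ as in the proof of Theorem 2.2, omitting $u_0$ in case (ii). Then $|\mathcal V|\le4s^2$. Put $\vartheta:=w/(4sR)$. For some $k\le4s^2$ and $\epsilon':=\epsilon\vartheta^k$, no element of $\mathcal V$ has its norm in $[\vartheta\epsilon',\epsilon')$. Call $v\in\mathcal V$ large if $|v|\ge\epsilon'$.

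Suppose that the points of the ball violating the claim cannot be covered by $h$ slabs. Choose $2s$ of them, $y_1,\dots,y_{2s}$, successively, so that
$$\Big|\sum_{a'\le a}v_{a'}'y_{a'}\Big|\ge w\epsilon'\qquad\text{whenever }v_1,\dots,v_a\in\mathcal V\text{ and }v_a\text{ is large.}$$
In case (ii) require also $|u_0'(y_a-y_{a'})|\ge w\delta$ for $a'<a$. This is possible because each step excludes at most $h$ slabs. If some $v_a$ is large, splitting the sum after the last large term gives
$$\Big|\sum_{a\le2s}v_a'y_a\Big|\ge w\epsilon'-2s\vartheta\epsilon'R=w\epsilon'/2. \tag{12}$$

By the definition of $d_j$, there are $c_{al}\in\mathbb C$ such that, for $t\in T$,
$$\Big|z_j^*(t)-\sum_lz_l(t)\,c_{al}e^{\mathrm itu_l'y_a}\Big|\le d_j(y_a). \tag{13}$$
Apply Lemma A.2 with $\xi=t/\tau_0$, a target column of ones, and the columns $(c_{al}e^{\mathrm i\xi\tau_0u_l'y_a})_a$. By (12), condition (4) holds with $\eta=\tau_0w\epsilon\vartheta^{4s^2}/2$. In case (ii) take $\delta_0=\eta/(4\tau_0R)$ and $\delta'=\tau_0w\delta$.

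Multiply the expression inside (13) by $H_a(\xi)$ and sum over $a$. Only $z_j^*(t)D(\xi)$ remains. With (10),
$$\|D\|\le C\max_a\|H_a\|\,\max_ad_j(y_a).$$
The lemma now gives $\max_ad_j(y_a)\ge c_1$ in case (i) and $\max_ad_j(y_a)\ge c_1\delta$ in case (ii), where $c_1$ does not depend on $c$. For $c\le c_1$ this contradicts the choice of the $y_a$.

*c) Conclusion.* Let $\delta_0\le\Delta/4$ be the constant in (ii) for $\epsilon=\Delta/4$. Apply (i) with $\epsilon=\delta_0$. By (11) and the assumed size of $n_j^*$, every $b_j^*$ has an estimated slope at distance less than $\delta_0$. These are $s$ different slopes, so the other estimated slopes are at distance at least $\Delta/4$ from $b_j^*$. Now (ii) and (11) give $n_j^*|\hat b_j-b_j^*|\le C\sqrt{n\log n}$. Finally, $|b_j^*-\beta_j|\le1/n$. ∎

## References

BIERENS, H. J. (1982), "Consistent Model Specification Tests", *Journal of Econometrics, 20,* 105–134.

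CHAN, K. S. (1993), "Consistency and Limiting Distribution of the Least Squares Estimator of a Threshold Autoregressive Model", *Annals of Statistics, 21,* 520–533.

DONOHO, D. L. (1988), "One-Sided Inference about Functionals of a Density", *Annals of Statistics, 16,* 1390–1420.

HAMILTON, J. D. (1989), "A New Approach to the Economic Analysis of Nonstationary Time Series and the Business Cycle", *Econometrica, 57,* 357–384.

HENNIG, C. (2000), "Identifiability of Models for Clusterwise Linear Regression", *Journal of Classification, 17,* 273–296.

HOJJATINIA, S., LAGOA, C. M., and DABBENE, F. (2020), "Identification of Switched Autoregressive Exogenous Systems from Large Noisy Datasets", *International Journal of Robust and Nonlinear Control, 30,* 5777–5801.

HUANG, M., and YAO, W. (2012), "Mixture of Regression Models with Varying Mixing Proportions: A Semiparametric Approach", *Journal of the American Statistical Association, 107,* 711–724.

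HUNTER, D. R., and YOUNG, D. S. (2012), "Semiparametric Mixtures of Regressions", *Journal of Nonparametric Statistics, 24,* 19–38.

KITAMURA, Y., and LAAGE, L. (2018), "Nonparametric Analysis of Finite Mixtures", arXiv:1811.02727.

MA, Y., WANG, S., XU, L., and YAO, W. (2018), "Semiparametric Mixture Regression with Unspecified Error Distributions", arXiv:1811.01117.

NAZAROV, F. L. (1994), "Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type", *St. Petersburg Mathematical Journal, 5,* 663–717.

OBERHOFER, W. (1980), "Die Nichtkonsistenz der ML-Schätzer im Switching Regression-Problem", *Metrika, 27,* 1–13.

PINELIS, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces", *Annals of Probability, 22,* 1679–1706.

QUANDT, R. E., and RAMSEY, J. B. (1978), "Estimating Mixtures of Normal Distributions and Switching Regressions", *Journal of the American Statistical Association, 73,* 730–752.

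VIDAL, R., SOATTO, S., MA, Y., and SASTRY, S. (2003), "An Algebraic Geometric Approach to the Identification of a Class of Linear Hybrid Systems", *Proceedings of the 42nd IEEE Conference on Decision and Control,* 167–172.
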